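# An example separating density and phase-space observations in the Vlasov–Fokker–Planck inverse problem

Claude

*Autonomous unpublished manuscript*

## Summary

The interaction potential $W$ of the Vlasov–Fokker–Planck equation can be estimated from $N$ noisy values of the phase-space density or of its spatial marginal. Recent numerical evidence suggests that nothing is lost by using the marginal. We show that every polynomial rate can be lost.

We work on the circle, without confinement, with arbitrary positive friction, temperature and time horizon. Given a radius $R$, we construct a positive initial state of any prescribed finite Sobolev regularity, with uniform spatial marginal and all momentum moments finite. For every symmetric potential in the $H^{\alpha+1}$-ball of radius $R$, $\alpha\ge4$, each Fourier mode of the density reaches a size that is at least polynomial in its frequency. Phase-space observations then recover $W$ at a polynomial rate, with exponent tending to $1/2$ as $\alpha\to\infty$, and a Gaussian process posterior achieves this rate. From density observations, no estimator converges uniformly over the ball faster than a power of $1/\log N$.

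## Introduction

Let $f=f_W(t,q,p)$ solve

$$
\partial_tf+p\,\partial_qf-\partial_q(W*\rho)\,\partial_pf=\gamma\,\partial_p\big(pf+\beta^{-1}\partial_pf\big),\qquad f(0)=\phi, \tag{VFP}
$$

on $[0,T]\times\mathbb T\times\mathbb R$, where $\rho=\rho_W=\int f_W\,dp$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its uniform probability measure. The constants $\gamma,\beta,T>0$ and the initial state $\phi$ are known, and $W$ is an unknown even, mean-zero potential.

Following [1], we compare two measurement models, both with independent standard Gaussian errors $\epsilon_i$, $i\le N$:

i. **macroscopic observations** $Y_i=\rho_W(t_i,q_i)+\epsilon_i$, with $(t_i,q_i)$ i.i.d. uniform on $[0,T]\times\mathbb T$;

ii. **phase-space observations** $Y_i=f_W(t_i,q_i,p_i)+\epsilon_i$, where in addition the $p_i$ are drawn independently from a bounded, continuous, strictly positive density $\nu$.

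Under analytical hypotheses on the equation, [1] obtains the same posterior contraction rate $\delta_N$ for the observed function in both models. It leaves the recovery of $W$ open and, on the basis of one-dimensional simulations, suggests two further statements [1, Remark 5 and Section 3.8]. The first is that a Hölder stability estimate should hold once the Fourier modes of the density are sufficiently excited. The second is that model i. should be as informative as model ii.

Neither holds for model i. in general. We construct one initial state for which

$$
\sup_{t\le T}|\hat\rho_W(t,k)|\ge c|k|^{-\zeta},\qquad k\ne0,
$$

for a fixed $\zeta$ and all $W$ in a given Sobolev ball, and for which both models have the forward rate $\delta_N$. The minimax rate for $W$ is nevertheless at best logarithmic in model i. (Theorem 3.4), while a polynomial rate is achieved in model ii. (Theorem 3.5). We do not assume the hypotheses of [1].

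For the overdamped equation, Nickl, Pavliotis and Ray [2] prove polynomial rates from the density when the initial density is positive and deconvolvable; see also [3]. Logarithmic lower bounds for McKean–Vlasov models, such as that of [4], come from deconvolving a very smooth density. An obstruction of that kind would affect both of our models. Instability of inverse problems for linear transport in the diffusive regime is studied in [5, 6]. That the density determines a time-analytic external potential is the theorem of Runge and Gross [7], which has Vlasov versions [8, 9]. We know of no earlier example separating models i. and ii. as above.

The idea is as follows. Neglect friction and noise, and linearise at a homogeneous state $\mu(p)$. A potential $\Phi(t)e^{\mathrm ikq}$, $k>0$, then changes the $k$-th mode of the density by

$$
-\int_0^{kt}\eta\,\hat\mu(\eta)\,\Phi(t-\eta/k)\,d\eta .
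$$

We choose $\mu>0$ so that all moments of $\eta\hat\mu(\eta)$ on $(0,\infty)$ vanish. The density then hardly responds to a potential that switches on smoothly and varies slowly on the time scale $1/k$.

The potential in (VFP) is generated by the density itself, so we build slow density pulses into $\phi$. We arrange that each pulse is concentrated away from the force it generates. Some nonlinear response survives, but it is even in $W$, so the density does not reveal the sign of the interaction.

Three ingredients are classical. The response kernel is the one behind Penrose's criterion [10]. Functions on a half-line with vanishing moments go back to Stieltjes [11]. Timing a density pulse by translation in $\eta$ is the mechanism of plasma echoes; see [12].

## 1. Statistical and analytical framework

Fix $\kappa>0$ and $R>0$, and set $\zeta=\kappa+5$. For mean-zero functions put $\|W\|_{H^r}^2=\sum_{k\ne0}|k|^{2r}|\hat W_k|^2$. Let $\mathcal B^r(M)$ be the set of real, even, mean-zero $W$ with $\|W\|_{H^r}\le M$.

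We write $\|\cdot\|_\nu$ for the $L^2$ norm of the design in model ii., and $\langle k,\eta\rangle=(1+k^2+\eta^2)^{1/2}$. Fourier transforms use the kernel $e^{-\mathrm ikq-\mathrm i\eta p}$. Constants $c,C>0$ may change from line to line and may depend on the fixed parameters.

**1.1. Gaussian priors and forward rates.** For $\alpha\ge4$ let

$$
\delta_N=N^{-(\alpha+1+\kappa)/(2\alpha+2\kappa+3)},\qquad
\Pi_N=\operatorname{Law}\Big(\frac1{\sqrt N\delta_N}\sum_{k\ge1}k^{-\alpha-1}Z_k\cos kq\Big),
$$

with $Z_k$ independent standard Gaussians. This is the rescaled Matérn-type prior of [1], and it is supported in $H^\alpha$. We denote the data by $D_N$ and their law by $\mathbb P_W$.

We use two known statistical results.

**Theorem 1.1 (forward rates).** *Suppose that, on every $\mathcal B^\alpha(M)$, the regression functions $\mathcal G(W)$ are uniformly bounded and $\mathcal G$ is Lipschitz from $H^{-\kappa}$ to the $L^2$ space of the design.*

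*(a) For $W_0\in\mathcal B^{\alpha+1}(R)$ and $M,L$ large enough,*

$$
\Pi_N\big(W\in\mathcal B^\alpha(M):\|\mathcal G(W)-\mathcal G(W_0)\|_{L^2}\le L\delta_N\mid D_N\big)\to1
$$

*in $\mathbb P_{W_0}$-probability.*

*(b) There is an estimator $\widetilde W_N\in\mathcal B^{\alpha+1}(R)$ with $\mathbb E_{W_0}\|\mathcal G(\widetilde W_N)-\mathcal G(W_0)\|_{L^2}^2\le C\delta_N^2$, uniformly over $W_0\in\mathcal B^{\alpha+1}(R)$.*

Part (a) is [13, Theorem 2.2.2], in the form given in [1, Theorem 1.2 and Remark 1]. Part (b) is the metric entropy upper bound for uniformly bounded regression classes [14, Sections 2–3]. It applies because the $\delta_N$-entropy of $\mathcal B^{\alpha+1}(R)$ in $H^{-\kappa}$ is at most $C\delta_N^{-1/(\alpha+1+\kappa)}=CN\delta_N^2$.

**1.2. The equation in Fourier variables.** Suppose that $W\in H^3$ and that $\phi$ has a finite second moment. Then the equation

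$$
dq_t=p_t\,dt,\qquad dp_t=\big(F_W(t,q_t)-\gamma p_t\big)dt+\sqrt{2\gamma/\beta}\,dB_t,\qquad F_W(t,q)=-\mathbb E\,W'(q-q_t), \tag{SDE}
$$

has Lipschitz coefficients and a unique solution with initial law $\phi$ [15, Theorem 4.21]. Its law defines $f_W$.

We remove the friction by changing the clock. Set

$$
s=\frac{1-e^{-\gamma t}}\gamma\in[0,s_T],\qquad J(s)=e^{\gamma t}=\frac1{1-\gamma s},\qquad D=\frac\gamma\beta J^3 .
$$

In this clock, $v=Jp$ satisfies $dq=v\,ds$ and has drift $J^2F_W$ and quadratic variation $2D\,ds$. Define

$$
g_W(s,k,\eta)=\mathbb E\,e^{-\mathrm ikq-\mathrm i\eta v}=\hat f_W(t,k,J\eta).
$$

Thus $|g_W|\le1$, $g_W(s,k,0)=\hat\rho_W(t,k)$, and $\hat F_{W,\ell}(s)=-\mathrm i\ell\hat W_\ell\,g_W(s,\ell,0)$.

Itô's formula, applied along $y\mapsto\eta+k(s-y)$, gives

$$
g_W=\mathcal S\hat\phi+\mathcal T_{F_W}g_W. \tag{D}
$$

Here, writing $\xi=\eta+k(s-y)$,

$$
\begin{aligned}
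\Gamma(s,y;k,\eta)&=\exp\Big(-\int_y^sD(z)\,(\eta+k(s-z))^2dz\Big),\\
\mathcal S\psi(s,k,\eta)&=\Gamma(s,0;k,\eta)\,\psi(k,\eta+ks),\\
\mathcal T_Fg(s,k,\eta)&=-\mathrm i\int_0^s\Gamma(s,y;k,\eta)\,\xi\,J(y)^2\sum_\ell\hat F_\ell(y)\,g(y,k-\ell,\xi)\,dy .
\end{aligned}
$$

Minimising a quadratic gives

$$
\int_y^s(\eta+k(s-z))^2dz\ge\max\big\{(s-y)\xi^2/4,\ k^2(s-y)^3/12\big\}.
$$

Hence $\Gamma(s,0;k,\eta)\le e^{-ck^2s^3}$, and

$$
|\mathcal T_Fg(s,k,\eta)|\le C\int_0^s(s-y)^{-1/2}\Big|\sum_\ell\hat F_\ell(y)\,g(y,k-\ell,\xi)\Big|\,dy. \tag{K}
$$

Note that $\langle k,\xi\rangle$ and $\langle k,\eta\rangle$ are comparable. We use Grönwall's inequality in the following form: a bounded function $e\ge0$ with $e(s)\le A+C\int_0^s(s-y)^{-1/2}e(y)\,dy$ satisfies $e\le C'A$.

## 2. Construction of the initial state

**2.1. Two momentum profiles.** The following lemmas are proved in the Appendix. We read $0^0$ as $1$.

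**Lemma 2.1 (background profile).** *There is a Schwartz probability density $\mu$ with $\mu(p)\ge ce^{-|p|^{1/4}}$, and there are smooth functions $v_r$, $r\ge0$, such that*

$$
v_0(\eta)=\mathrm i\eta\hat\mu(\eta),\qquad v_{r+1}'=v_r,\qquad v_r(0)=0,\qquad |v_r|\le C(Cr^2)^r .
$$

**Lemma 2.2 (pulse profile).** *There are real smooth functions $u_r$, $r\in\mathbb Z$, vanishing on $(-\infty,0]$, such that*

$$
u_{r+1}'=u_r,\qquad |u_r(\eta)|\le C(Cr^2)^{|r|}e^{-c|\eta|^{1/3}} .
$$

*The function $u=u_0$ is nonzero at arbitrarily small positive points. It is the Fourier transform of a function $U$ with $|U(p)|\le e^{-\sqrt{|p|/2}}$.*

**2.2. Scales and pulses.** Let $\lambda_1$ be a large integer and let $\lambda_{j+1}=\lambda_j^2$. Put $K_0=0$ and, for $j\ge1$,

$$
K_j=\lambda_j^{24},\qquad P_j=\lambda_j^{22},\qquad \tau_j=\lambda_j^{-18},\qquad \theta_j=\lambda_j^{-17},\qquad \Lambda_j=K_j\tau_j=\lambda_j^6 .
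$$

Fix three cutoffs with values in $[0,1]$ that satisfy the Gevrey bounds $|\chi^{(r)}|\le C(Cr^2)^r$:

- $\chi_0$ is supported in $[1,2]$ and equals $1$ on $[5/4,7/4]$;
- $\chi_1$ is supported in $[1/2,3]$ and equals $1$ on $[1,2]$;
- $\chi_2$ equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

For $k>0$ define

$$
\begin{aligned}
\psi_j(k,\eta)&=K_j^{-\zeta}\,\chi_1(k/K_j)\,u(\eta/\Lambda_j-1),&& j\ge1,\\
\psi_0(k,\eta)&=k^{-\zeta}\,u(\eta-k\theta_j)\,\mathbf 1_{\{k\notin[K_j,2K_j]\}},&& 3K_{j-1}<k\le3K_j .
\end{aligned}
$$

Extend these by $\psi_j(-k,-\eta)=\psi_j(k,\eta)$ and $\psi_j(0,\cdot)=0$. The initial state is given by

$$
\hat\phi(k,\eta)=\hat\mu(\eta)\mathbf 1_{\{k=0\}}+\varepsilon\psi(k,\eta),\qquad \psi=\sum_{j\ge0}\psi_j .
$$

The term $\psi_j$, $j\ge1$, produces a density pulse with frequencies of order $K_j$ on the time scale $\tau_j$. The term $\psi_0$ excites all frequencies outside the bands $[K_j,2K_j]$.

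**Lemma 2.3 (admissibility).** *For $\lambda_1$ large and $\varepsilon>0$ small, $\phi$ is a bounded, strictly positive probability density. Its spatial marginal is uniform, and $\langle p\rangle^b\phi\in H^{\kappa+1}(\mathbb T\times\mathbb R)$ for every $b\ge0$. Moreover, with $c$ independent of $\varepsilon$,*

$$
\sup_{s\le s_T}|\mathcal S\hat\phi(s,k,0)|\ge c\,\varepsilon|k|^{-\zeta},\qquad k\ne0. \tag{2.1}
$$

*Proof.* Each $k$ occurs in at most one $\psi_j$ with $j\ge1$. Since $\theta_j\le1$ and $\Lambda_j\le K_j$, Lemma 2.2 gives

$$
|\partial_\eta^n\psi(k,\eta)|\le C_n\langle k,\eta\rangle^{-\zeta},\qquad n\ge0. \tag{2.2}
$$

This yields boundedness and the weighted Sobolev regularity. The function $\phi$ is real by the symmetry of $\psi$. Its spatial marginal is $1$ because $\psi(k,0)=0$.

Fourier inversion gives

$$
|\phi-\mu|\le C\varepsilon\Big(\sum_{k\ge1}k^{-\zeta}+\sum_{j\ge1}K_j^{1-\zeta}\Lambda_j\Big)e^{-\sqrt{|p|/2}}\le C\varepsilon\mu,
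$$

so $\phi>0$ for small $\varepsilon$.

For (2.1), take $k>0$ and fix $0<\eta_*\le\min(1,s_T/2)$ with $u(\eta_*)\ne0$. We have $|\mathcal S\hat\phi(s,k,0)|\ge\varepsilon e^{-Ck^2s^3}|\psi(k,ks)|$.

If $k\in[K_j,2K_j]$, take $s=(1+\eta_*)\Lambda_j/k$. Then $\psi(k,ks)=K_j^{-\zeta}u(\eta_*)$.

For the other $k\in(3K_{j-1},3K_j]$, take $s=\theta_j+\eta_*/k$. Then $\psi_0(k,ks)=k^{-\zeta}u(\eta_*)$. If $\psi_j$ also contributes, then $ks/\Lambda_j\ge\lambda_j/2$, so its contribution is at most $Ck^{-\zeta}e^{-c\lambda_j^{1/3}}$. This is less than half of $|\psi_0(k,ks)|$ when $\lambda_1$ is large.

In both cases $s\le s_T$ and $k^2s^3\le C$. ∎

In particular, $\phi$ belongs to the class of initial states considered in [1].

**2.3. Forward regularity and excitation.**

**Lemma 2.4.** *For $\varepsilon$ small enough, depending on $R$, the following hold for every $M>0$.*

*i) For $W\in\mathcal B^3(M)$ one has $|g_W|\le C_M\langle k,\eta\rangle^{-\zeta}$. The density $f_W$ is a classical solution of (VFP), and its derivatives in $(q,p)$ of order at most three are bounded by $C_M$.*

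*ii) For $W,W_0\in\mathcal B^3(M)$,*

$$
\|f_W-f_{W_0}\|_\infty+\|\rho_W-\rho_{W_0}\|_\infty\le C_M\|W-W_0\|_{H^{-\kappa}} .
$$

*iii) For $W\in\mathcal B^3(R)$ and $k\ne0$,*

$$
\sup_{t\le T}|\hat\rho_W(t,k)|\ge c\,\varepsilon|k|^{-\zeta}. \tag{Exc}
$$

*iv) There is $\varphi\in C_c^\infty(\mathbb R)$ with $\int\varphi'(p)f_W(t,q,p)\,dp\ge1/4$ for all $(t,q)$ and all $W\in\mathcal B^3(R)$.*

*Proof.* The constants in this proof do not depend on $\varepsilon$. We repeatedly use $\sum_\ell|\ell\hat W_\ell|\le CM$.

*Step 1: a priori bound.* Put $g^\mu=\mathcal S(\hat\mu\mathbf 1_{\{k=0\}})$ and $e=g_W-g^\mu$. Then

$$
e=\varepsilon\mathcal S\psi+\mathcal T_{F_W}g_W,\qquad |\hat F_{W,\ell}(y)|=|\ell\hat W_\ell|\,|e(y,\ell,0)|.
$$

For $A\ge1$ let $w=\min(\langle k,\eta\rangle^\zeta,A)$. Uniformly in $A$, the function $wg^\mu$ is bounded and $w(k,\xi)\le C(w(\ell,0)+w(k-\ell,\xi))$. Since $|g_W|\le1$ and $|e|\le2$, it follows that

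$$
w(k,\xi)\,|e(y,\ell,0)|\,|g_W(y,k-\ell,\xi)|\le C\|we(y)\|_\infty .
$$

We apply (K), (2.2) and Grönwall's inequality, and let $A\to\infty$. This gives

$$
|g_W-g^\mu|\le C_M\,\varepsilon\,\langle k,\eta\rangle^{-\zeta}. \tag{2.3}
$$

As $\zeta>5$, Fourier inversion gives the bounds in i), with jointly continuous derivatives. The equation then shows that $\partial_tf_W$ is continuous.

*Step 2: Lipschitz bound.* Now put $e=g_W-g_{W_0}$, $h=W-W_0$ and $w=\langle k,\eta\rangle^3$. Then

$$
e=\mathcal T_{F_W}e+\mathcal T_{F_W-F_{W_0}}g_{W_0}.
$$

By i), $\sum_\ell|\ell|^3|\hat F_{W,\ell}|\le C_M$ and

$$
\sum_\ell|\ell|^3|\hat F_{W,\ell}-\hat F_{W_0,\ell}|(y)\le C_M\Big(\|we(y)\|_\infty+\sum_{\ell\ne0}|\ell|^{4-\zeta}|\hat h_\ell|\Big).
$$

The last sum is at most $C\|h\|_{H^{-\kappa}}$. Also $w(k,\xi)\le C|\ell|^3w(k-\ell,\xi)$ for $\ell\neq0$. So (K) and Grönwall's inequality give $\|we\|_\infty\le C_M\|h\|_{H^{-\kappa}}$, and Fourier inversion proves ii).

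*Step 3: excitation.* Evaluate (D) at $\eta=0$ and separate the term $\ell=k$. For $\ell\notin\{0,k\}$ we have $|\ell||k-\ell|\ge|k|/2$. Therefore (K) and (2.3) give

$$
\sup_s|\mathcal S\hat\phi(s,k,0)|\le C_R\sup_s|g_W(s,k,0)|+C_R\,\varepsilon^2|k|^{-\zeta}.
$$

Together with (2.1), this proves iii) for small $\varepsilon$.

*Step 4: the test function.* Let $\mu_t(p)$ be the homogeneous solution started from $\mu$. The family $(\mu_t)_{t\le T}$ is tight. Hence $\varphi(p)=p\chi_2(|p|/A)$ satisfies $\int\varphi'\mu_t\,dp\ge1/2$ for $A$ large. By (2.3), $|f_W-\mu_t|\le C_R\varepsilon$, which proves iv) for small $\varepsilon$. ∎

From now on $\lambda_1$ and $\varepsilon$ are fixed. The state $\phi$ depends on $(\gamma,\beta,T,\kappa,R)$, but not on $\alpha$, $\nu$ or $N$.

## 3. Separation of the two measurement models

**3.1. Stability for the phase-space density.**

**Proposition 3.1 (Hölder stability).** *Let $\alpha\ge4$ and $M>0$. For $W\in\mathcal B^\alpha(M)$ and $W_0\in\mathcal B^\alpha(R)$,*

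$$
\|W-W_0\|_{L^2}\le C_M\|f_W-f_{W_0}\|_\nu^{\alpha/(\alpha+3\kappa+21)} .
$$

*Proof.* Write $h=W-W_0$, $E=F_W-F_{W_0}$ and $\Delta=\|f_W-f_{W_0}\|_\nu$. We use the original time $t$.

*Step 1: a weak bound on $E$.* Let $\omega=\int\varphi'f_{W_0}\,dp\ge1/4$. By Lemma 2.4 i) and the equation, $\omega$ is bounded in $C^1([0,T]\times\mathbb T)$.

Given $\vartheta\in C_c^1((0,T)\times\mathbb T)$, test the difference of the two equations against $\Psi=\vartheta\varphi/\omega$. This gives

$$
\iint E\,\vartheta=-\iiint(f_W-f_{W_0})\Big(\partial_t+p\partial_q+(F_W-\gamma p)\partial_p+\frac\gamma\beta\partial_p^2\Big)\Psi .
$$

Since $\nu$ is bounded below on the support of $\varphi$,

$$
\Big|\iint E\,\vartheta\Big|\le C\Delta\,\|\vartheta\|_{H^1}. \tag{3.1}
$$

*Step 2: a strong bound on $E$.* Solve (SDE) for $W$ and for $W_0$ with the same initial point and the same Brownian motion. As $F_W$ is Lipschitz in $q$, almost surely

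$$
|q_t-q_t^0|+|p_t-p_t^0|\le C\int_0^t\|E(t')\|_\infty\,dt'. \tag{3.2}
$$

Also $\|E(t)\|_\infty\le\|h'\|_\infty+\|W''\|_\infty\mathbb E|q_t-q_t^0|$. By Grönwall's inequality, $\|E\|_\infty$ and the left side of (3.2) are at most $C\|h'\|_\infty$.

Next,

$$
\partial_qF_W=-\mathbb E\,W''(q-q_t),\qquad \partial_tF_W=\mathbb E\,[W''(q-q_t)\,p_t].
$$

The potentials are bounded in $C^3$, and the momenta have bounded first moments. Subtracting the corresponding formulas for $W_0$, we obtain

$$
\|E\|_{C^1}\le C\|h\|_{C^2}\le C\|h\|_{H^3}.
$$

*Step 3: interpolation.* If $E\ne0$, the cylinder contains a disc of radius $r=c\|E\|_\infty/\|E\|_{C^1}$ on which $E$ has constant sign and $|E|\ge\|E\|_\infty/2$. A standard bump of height one on this disc has bounded $H^1$ norm. So (3.1) gives $r^2\|E\|_\infty\le C\Delta$, and hence

$$
\|E\|_\infty^3\le C\|h\|_{H^3}^2\,\Delta. \tag{3.3}
$$

*Step 4: deconvolution.* We have

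$$
\mathrm ik\hat h_k\,\hat\rho_{W_0}(t,k)=-\hat E_k(t)-\mathrm ik\hat W_k\,(\hat\rho_W-\hat\rho_{W_0})(t,k).
$$

By (3.2), $|\hat\rho_W-\hat\rho_{W_0}|\le C|k|\|E\|_\infty$. Since $k^2|\hat W_k|\le M$, (Exc) yields $|k|^{1-\zeta}|\hat h_k|\le C\|E\|_\infty$. Therefore $X:=\|h\|_{H^{-\zeta}}\le C\|E\|_\infty$.

Interpolation with $H^\alpha$ gives

$$
\|h\|_{H^3}\le CX^{(\alpha-3)/(\alpha+\zeta)},\qquad \|h\|_{L^2}\le CX^{\alpha/(\alpha+\zeta)}.
$$

The first bound and (3.3) give $X^{(\alpha+3\zeta+6)/(\alpha+\zeta)}\le C\Delta$. The second then proves the claim, because $3\zeta+6=3\kappa+21$. ∎

**3.2. Instability for the spatial density.** We need an elementary lemma.

**Lemma 3.2 (integration by parts on an orthant).** *Let $n,m\ge1$, $B>0$ and $L\ge1$. Assume that:*

- *$w_0,\dots,w_{nm}$ are smooth functions with $w_{r+1}'=w_r$ and $|w_r|\le B^r$;*
- *$A\in C^\infty([0,\infty)^n)$ is supported in a product of intervals of length at most one, and its derivatives of each order $r\le nm$ are bounded by $A_0L^r$;*
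- *$\sigma\in\mathbb R^n\setminus\{0\}$, and each nonzero $\sigma_i$ satisfies $|\sigma_i|\ge2BL$.*

*Then, for all $\xi\in\mathbb R$,*

$$
\Big|\int_{[0,\infty)^n}w_0(\xi+\sigma\cdot x)A(x)\,dx\Big|\le A_0\Big(n2^{-m}+\max_{1\le r\le nm}B^{-r}|w_r(\xi)|\Big).
$$

*The maximum may be omitted if $\sigma_n\ne0$ and $A$ vanishes near the face $x_n=0$.*

*Proof.* In one variable,

$$
\int_0^\infty w_r(\xi+\sigma x)A\,dx=\sum_{b=0}^{m-1}\frac{w_{r+b+1}(\xi)A^{(b)}(0)}{(-\sigma)^{b+1}}+\frac1{(-\sigma)^m}\int_0^\infty w_{r+m}(\xi+\sigma x)A^{(m)}dx .
$$

Apply this successively in the variables with $\sigma_i\ne0$, each time expanding only the boundary terms of the previous stage.

The $b$-th boundary term multiplies the available bound by at most $2^{-b-1}$, and the remainder multiplies it by at most $2^{-m}$. Since $\sum_b2^{-b-1}\le1$, all the remainders together contribute at most $n2^{-m}A_0$.

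Each final boundary term contains a factor $w_r(\xi)$ with $1\le r\le nm$, which gives the second term of the bound. Under the last hypothesis, all final boundary terms vanish. ∎

For $j\geq 1$ and $a>0$ define the trigonometric polynomial

$$
h_{j,a}(q)=2a\sum_{n\ge1}\chi_0(nP_j/K_j)\,\sin(n\pi/2)\,\cos(nP_jq).
$$

Its frequencies are odd multiples of $P_j$, with modulus in $[K_j,2K_j]$.

**Proposition 3.3 (the sign of the interaction is hidden).** *For all large $j$, and whenever $h=h_{j,a}\in\mathcal B^3(R)$,*

$$
\|\rho_h-\rho_{-h}\|_{L^\infty([0,T]\times\mathbb T)}\le C\exp\big(-c\lambda_j^{1/10}\big)=C\exp\big(-cK_j^{1/240}\big).
$$

*Proof.* We drop the index $j$ from the scales and put $m=\lfloor\lambda^{1/10}\rfloor$. Call a quantity *negligible* if it is bounded by $Ce^{-cm}$, uniformly in $j$, $a$ and all its arguments.

Some Fourier coefficient of $h$ has modulus $a$, so $a\le RK^{-3}$. For large $j$ we therefore have

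$$
\sum_\ell|\ell\hat h_\ell|\le1. \tag{3.4}
$$

*Step 1: a prescribed force.* Let $F$ be the force that $h$ generates from the free density, cut off at time $\theta$:

$$
\begin{aligned}
\hat F_\ell(s)&=-\mathrm i\ell\hat h_\ell\,\chi_2(s/\theta)\,\mathcal S\hat\phi(s,\ell,0)\\
&=-\mathrm i\ell\hat h_\ell\,\varepsilon K^{-\zeta}\,\Gamma(s,0;\ell,0)\,u(|\ell|s/\Lambda-1)\,\chi_2(s/\theta).
\end{aligned} \tag{3.5}
$$

It is supported in $\tau/2\le s\le\theta$. For $s\ge\theta/2$ and $K\le|\ell|\le2K$ we have $|\ell|s/\Lambda\ge\lambda/2$. Hence $(1-\chi_2(s/\theta))\,\mathcal S\hat\phi(s,\ell,0)$ is negligible for these $\ell$.

By (K) and (3.4), the operator $\mathcal T=\mathcal T_F$ has norm at most $CK^{-\zeta}\le1/2$ on bounded functions. The solutions with the prescribed forces $\pm F$ are

$$
g^\pm=\sum_{n\ge0}(\pm\mathcal T)^n\mathcal S\hat\phi ,
$$

and the sum of the terms with $n>m$ is negligible.

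Decompose $\hat\phi=\hat\phi^{\rm lo}+\varepsilon\psi_j+\hat\phi^{\rm hi}$, where $\hat\phi^{\rm hi}=\hat\phi\,\mathbf 1_{\{|k|>\lambda^{28}\}}$. All pulses $\psi_{j'}$ with $j'>j$ belong to $\hat\phi^{\rm hi}$.

*Step 2: the force barely acts on $\hat\phi^{\rm hi}$ or on $\psi_j$.* For $s\ge\tau/2$,

$$
|\mathcal S\hat\phi^{\rm hi}|\le e^{-c\lambda^{56}\tau^3}=e^{-c\lambda^2}.
$$

So $\mathcal T\mathcal S\hat\phi^{\rm hi}$ is negligible.

For $\psi_j$, fix $y\le\theta$ and $\xi\in\mathbb R$, and regard

$$
k\mapsto\mathcal S\psi_j(y,k,\xi)=\Gamma(y,0;k,\xi)\,\psi_j(k,\xi+ky)
$$

as a function of real $k$. The first factor has the form $\exp(-c_0-c_1(k-k_*)^2)$, with $c_0\ge0$ and $0\le c_1\le C\theta^3\le CK^{-2}$. In the second factor, the arguments of $\chi_1$ and $u$ have $k$-derivatives of modulus $1/K$ and $y/\Lambda\le\lambda/K$. The $r$-th derivative of the product is therefore at most $C(Cr^2\lambda/K)^r$, uniformly in $\xi$.

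By the definition of $h$,

$$
\sum_\ell\hat F_\ell(y)\,\mathcal S\psi_j(y,k-\ell,\xi)=\sum_{n\in\mathbb Z}\sin(n\pi/2)\,b(n),
$$

where

$$
b(x)=-\mathrm i\varepsilon a\,\chi_2(y/\theta)\,|xP|\,\chi_0(|x|P/K)\,\mathcal S\psi_j(y,xP,0)\,\mathcal S\psi_j(y,k-xP,\xi).
$$

The function $b$ is supported in $|x|\le2\lambda^2$. Since $P\lambda/K=1/\lambda$, it satisfies $|b^{(m)}|\le C(Cm^2/\lambda)^m$.

Summing by parts $m$ times gives

$$
\Big|\sum_n(\pm\mathrm i)^nb(n)\Big|\le(4\lambda^2+m+1)\,\|b^{(m)}\|_\infty,
$$

which is negligible. By (K), so is $\mathcal T\mathcal S\psi_j$.

It remains to study $\mathcal T^n\mathcal S\hat\phi^{\rm lo}$ for $1\le n\le m$.

*Step 3: the iterated integrals.* Fix such an $n$, and fix $(s,k)$. Then $\mathcal T^n\mathcal S\hat\phi^{\rm lo}(s,k,0)$ is the sum, over frequencies $\ell_1,\dots,\ell_n$ of $h$, of

$$
I=\int_{0\le s_1\le\dots\le s_n\le s}e^{-Q}\,\hat\phi^{\rm lo}(k_0,\eta(0))\prod_{i=1}^n\Big[-\mathrm i\,\eta(s_i)J(s_i)^2\hat F_{\ell_i}(s_i)\Big]\,ds_1\cdots ds_n,
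$$

where

$$
k_0=k-\sum_i\ell_i,\qquad \eta(y)=k(s-y)-\sum_i\ell_i(s_i-y)_+,\qquad Q=\int_0^sD(y)\,\eta(y)^2\,dy .
$$

Only $|k_0|\le\lambda^{28}$ contributes, so we may assume $|k|\le2\lambda^{28}$.

Put $s_{n+1}=s$, $x_i=s_{i+1}-s_i$ and $\sigma_i=\ell_1+\dots+\ell_i$. Then

$$
\eta(0)=k_0s+\sigma\cdot x,\qquad \sigma_i\in P\mathbb Z,\qquad\sigma_1\ne0.
$$

If $k_0\ne0$, let $A$ be the integrand without the factor $\hat\phi^{\rm lo}(k_0,\eta(0))$. If $k_0=0$, then $\eta(s_1)=\eta(0)$. In that case let $A$ be the integrand without the factor $\mathrm i\eta(s_1)\hat\mu(\eta(0))=v_0(\sigma\cdot x)$.

The amplitude $A$ vanishes unless all $s_i$ lie in $[\tau/2,\theta]$. It therefore extends by zero to a smooth function of $x\in[0,\infty)^n$, supported in a product of intervals of length at most $\theta$.

*Step 4: bounds on the amplitude.* On the simplex,

$$
\begin{aligned}
Q={}&k^2\int_0^sD(y)(s-y)^2dy-2k\sum_i\ell_i\int_0^{s_i}D(y)(s-y)(s_i-y)\,dy\\
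&+\sum_{i,i'}\ell_i\ell_{i'}\int_0^{s_{\min(i,i')}}D(y)(s_i-y)(s_{i'}-y)\,dy .
\end{aligned}
$$

For large $j$ this expression is holomorphic in $(s_1,\dots,s_n)$ on the polydisc $|s_i|\le2\min(s,\theta)$. Since $nK\theta^{3/2}=n\lambda^{-3/2}\le1$, it satisfies there

$$
\operatorname{Re}Q\ge ck^2s^3-C|k|s^{3/2}-C\ge-C .
$$

On the same polydisc, $J(s_i)$ and $\Gamma(s_i,0;\ell_i,0)$ are holomorphic and bounded. The polynomials

$$
\eta(s_i)=k(s-s_i)-\sum_{i'>i}\ell_{i'}(s_{i'}-s_i)
$$

are bounded there by $C\lambda^{28}$.

This polydisc contains the polydisc of radius $\tau/2$ about every point of the support of $A$. By Cauchy's estimates, up to total order $m^2$, each derivative of the product of the holomorphic factors costs at most $2m^2/\tau$.

The remaining factors are $u(|\ell_i|s_i/\Lambda-1)$ and $\chi_2(s_i/\theta)$. Up to the same order, each of their derivatives costs at most $Cm^4/\tau$. Finally, $\partial_{x_i}=-(\partial_{s_1}+\dots+\partial_{s_i})$.

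By Leibniz's rule, the $x$-derivatives of $A$ of order $r\le m^2$ are thus bounded by $A_0L^r$, where

$$
L=Cm^5/\tau,\qquad A_0=\prod_{i=1}^n\big(C\lambda^{28}K^{-\zeta}|\ell_i\hat h_{\ell_i}|\big)\le2^{-n}\prod_{i=1}^n|\ell_i\hat h_{\ell_i}| .
$$

By (3.4), the numbers $A_0$ sum to at most one over all $n$ and $\ell_1,\dots,\ell_n$.

*Step 5: cancellation.* We claim that $|I|\le Ce^{-cm}A_0$ unless $k_0\ne0$ and $\sigma_n=0$. We apply Lemma 3.2 with $\xi=k_0s$ and $B=Cm^4\lambda^3$, after dividing the primitives below by a fixed constant. The condition on $\sigma$ holds for large $j$, because

$$
2BL\le Cm^9\lambda^{21}\le\lambda^{22}=P .
$$

If $k_0=0$, take $w_r=v_r$. Then $w_r(\xi)=v_r(0)=0$, and the claim follows.

Now let $k_0\ne0$ and $\sigma_n\ne0$. By complex conjugation we may take $k_0>0$. The function $\hat\phi^{\rm lo}(k_0,\cdot)$ is a sum of at most two bounded multiples of functions $u((\,\cdot-\eta_0)/\Lambda')$, with $1\le\Lambda'\le\Lambda_{j-1}=\lambda^3$. For each of them take

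$$
w_r=(\Lambda')^r\,u_r\big((\,\cdot-\eta_0)/\Lambda'\big).
$$

If $s\notin[\tau/2,\theta]$, then $A$ vanishes near $x_n=0$, and the claim follows. If $s\in[\tau/2,\theta]$, there are three cases.

- The term comes from $\psi_0$ and $k_0\le3K$. Then $\eta_0\ge k_0\theta\ge\xi$, so $w_r(\xi)=0$.
- The term comes from $\psi_{j'}$ with $1\le j'<j$. Since $3\theta\le\tau_{j'}$, we have $\xi\le3K_{j'}\theta\le\Lambda_{j'}=\eta_0$. Again $w_r(\xi)=0$.
- The term comes from $\psi_0$ and $3K<k_0\le\lambda^{28}$. Then $\Lambda'=1$ and $\eta_0=k_0\theta_{j+1}\le k_0\tau/4$. So $\xi-\eta_0\ge\lambda^6/2$, and $B^{-r}|w_r(\xi)|\le Ce^{-c\lambda^2}$.

This proves the claim.

In the remaining terms, $n$ odd multiples of $P$ sum to zero, so $n$ is even. These terms therefore enter $g^+$ and $g^-$ with the same sign. They also have $k_0=k$, and $\hat\phi^{\rm lo}(k,\cdot)=0$ for $K\le|k|\le2K$.

Summing over all terms, we conclude that the following two quantities are negligible:

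$$
(g^+-g^-)(s,k,0)\quad(k\in\mathbb Z),\qquad (g^\pm-\mathcal S\hat\phi)(s,\ell,0)\quad(K\le|\ell|\le2K). \tag{3.6}
$$

*Step 6: return to the nonlinear equation.* Let $e^\pm=g_{\pm h}-g^\pm$. By (D),

$$
e^\pm=\pm\mathcal Te^\pm+\mathcal T_{F_{\pm h}\mp F}\,g_{\pm h}.
$$

By (3.4), the observation after (3.5), and the second part of (3.6),

$$
\sum_\ell|\hat F_{\pm h,\ell}(y)\mp\hat F_\ell(y)|\le\|e^\pm(y)\|_\infty+Ce^{-cm}.
$$

Since $|g_{\pm h}|\le1$, (K) and Grönwall's inequality show that $e^\pm$ is negligible. The first part of (3.6) then gives

$$
\sup_{t,k}|\hat\rho_h(t,k)-\hat\rho_{-h}(t,k)|\le Ce^{-cm}.
$$

Together with Lemma 2.4 i), this yields

$$
\|\rho_h-\rho_{-h}\|_\infty\le C\sum_{k\ne0}\min(e^{-cm},k^{-2})\le Ce^{-cm/2}. \qquad ∎
$$

**3.3. Recovery theorems.** Both theorems concern (VFP) with the initial state $\phi$ of Section 2, and both hold for every $\alpha\ge4$.

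**Theorem 3.4 (macroscopic observations).** *In model i., for each $W_0\in\mathcal B^{\alpha+1}(R)$, the posterior for $\rho_W$ contracts to $\rho_{W_0}$ in $L^2$ at rate $\delta_N$. However, there is $c>0$ such that*

$$
\liminf_{N\to\infty}\ \inf_{\widetilde W_N}\ \sup_{W_0\in\mathcal B^{\alpha+1}(R)}\mathbb P_{W_0}\Big(\|\widetilde W_N-W_0\|_{L^2}\ge c\,(\log N)^{-480(\alpha+1)}\Big)\ge\frac12,
$$

*where the infimum is over all estimators. Moreover, no estimate $\|W-W_0\|_{L^2}\le C\|\rho_W-\rho_{W_0}\|_\infty^b$ with $b>0$ holds on $\mathcal B^{\alpha+1}(R)$.*

**Theorem 3.5 (phase-space observations).** *In model ii., put*

$$
r_N=\delta_N^{\alpha/(\alpha+3\kappa+21)} .
$$

*There is an estimator $\widetilde W_N$ with*

$$
\sup_{W_0\in\mathcal B^{\alpha+1}(R)}\mathbb E_{W_0}\|\widetilde W_N-W_0\|_{L^2}\le Cr_N .
$$

*For each $W_0\in\mathcal B^{\alpha+1}(R)$ and $L$ large enough,*

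$$
\Pi_N\big(\|W-W_0\|_{L^2}\le Lr_N\mid D_N\big)\to1
$$

*in $\mathbb P_{W_0}$-probability. The exponent of $1/N$ in $r_N$ tends to $1/2$ as $\alpha\to\infty$.*

*Proof of Theorems 3.4 and 3.5.*

*Step 1: upper bounds.* By Lemma 2.4 i) and ii), Theorem 1.1 applies to both models. This gives the first assertion of Theorem 3.4. Combining Theorem 1.1 with Proposition 3.1, and using Jensen's inequality for the risk, gives Theorem 3.5.

*Step 2: two hypotheses.* Choose $a$ so that $h_j=h_{j,a}$ satisfies $\|h_j\|_{H^{\alpha+1}}=R$. Then $\pm h_j\in\mathcal B^{\alpha+1}(R)$ and

$$
\|h_j\|_{L^2}\ge R\,(2K_j)^{-\alpha-1}.
$$

Letting $j\to\infty$ in Proposition 3.3 excludes every Hölder estimate.

*Step 3: testing.* Let $j$ be the least index with $c\lambda_j^{1/10}\ge\log N$, where $c$ is the constant of Proposition 3.3. For large $N$ we have $\lambda_j=\lambda_{j-1}^2\le C(\log N)^{20}$, and so $K_j\le C(\log N)^{480}$. Moreover,

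$$
\operatorname{KL}(\mathbb P_{h_j},\mathbb P_{-h_j})\le\frac N2\|\rho_{h_j}-\rho_{-h_j}\|_\infty^2\le\frac CN .
$$

Every value of an estimator lies at distance at least $\|h_j\|_{L^2}$ from one of $\pm h_j$. By Pinsker's inequality, the two corresponding error probabilities sum to at least $1-CN^{-1/2}$. ∎

**Remark 1 (on deconvolvability).** By (2.1), $\sup_\eta|\hat\phi(k,\eta)|\ge c|k|^{-\zeta}$ for every $k\neq0$. By (Exc), the density reaches the same size for every potential in the ball. Polynomial lower bounds of either kind are therefore insufficient for polynomial recovery in model i.

The condition of [2] is different: it concerns the spatial density at time zero, which is uniform here. Our example does not contradict stability under that condition.

**Remark 2 (on band limitation and the design).** The potentials $\pm h_j$ have bandwidth at most $2K_j$. A Hölder estimate for band-limited potentials in model i. therefore cannot have a constant that is polynomial in the bandwidth.

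Proposition 3.3 is a bound in the supremum norm. So the lower bound of Theorem 3.4 holds for every design on $[0,T]\times\mathbb T$, including designs chosen sequentially.

**3.4. Summary and outlook.**

1. *Equal forward rates do not imply comparable information.* For one known initial state, both models have the forward rate $\delta_N$. The number of observations needed to recover $W$ to accuracy $e$, uniformly over the ball, is polynomial in $1/e$ in model ii. In model i. it is at least exponential in a power of $1/e$.

2. *The example is specially constructed.* It is one-dimensional and has no confinement. Its momentum tails are stretched exponential rather than Gaussian, and the difficult pairs accumulate at $W=0$. It limits the general theorems that can be drawn from the simulations of [1], without contradicting those simulations.

3. *The exact rate in model i. remains open.* We have not optimised the constant $480$, and we prove no upper bound for recovering $W$ from the density. We do not know whether $W\mapsto\rho_W$ is injective for this initial state.

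## Appendix

*Proof of Lemma 2.1.* Let $w$ be even, positive and smooth on $\mathbb R\setminus\{0\}$, with $w=|p|^{-1/2}$ for $|p|\le1$ and $w=e^{-|p|^{1/4}}$ for $|p|\ge2$. On the upper half-plane define

$$
\Theta(z)=\frac{\mathrm i}\pi\int_{\mathbb R}\frac{w(p)}{z-p}\,dp,\qquad G=\tanh\Theta .
$$

The real part of $\Theta$ is the Poisson integral of $w$. It is positive, so $G$ is holomorphic. Both functions extend smoothly to $\mathbb R\setminus\{0\}$, where $\operatorname{Re}\Theta=w$.

The function $w$ is the sum of a compactly supported integrable function and a Schwartz function. Hence $\Theta^{(n)}(z)=O(|z|^{-n-1})$ at infinity in the closed half-plane. In particular $G'(z)=O(|z|^{-2})$.

The same integral transform sends $|p|^{-1/2}$ to $\sqrt2(-\mathrm iz)^{-1/2}$. So $\Theta(z)-\sqrt2(-\mathrm iz)^{-1/2}$ extends holomorphically to $|z|<1$, and $\operatorname{Re}\Theta\ge|z|^{-1/2}-C$ near zero. It follows that $G-1$ vanishes to infinite order at zero, with

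$$
|G'(z)|\le Ce^{-|z|^{-1/2}}\quad\text{near }0. \tag{A}
$$

On $\mathbb R\setminus\{0\}$,

$$
\operatorname{Re}G=\frac{\sinh2w}{\cosh2w+\cos(2\operatorname{Im}\Theta)}>0 .
$$

At infinity the denominator tends to $2$ and has bounded derivatives. Thus $\operatorname{Re}G$ is a positive Schwartz function, bounded below by $ce^{-|p|^{1/4}}$.

Let $\mu=Z^{-1}\operatorname{Re}G$, where $Z$ normalises the mass, and set

$$
v_r(\eta)=\int_{\mathbb R}(-\mathrm ip)^{-r}\mu'(p)\,e^{-\mathrm ip\eta}\,dp .
$$

Then $v_0=\mathrm i\eta\hat\mu$ and $v_{r+1}'=v_r$. By (A), $|v_r|\le C^{r+1}(2r)!\le C(Cr^2)^r$. Finally,

$$
v_r(0)=(-\mathrm i)^{-r}Z^{-1}\operatorname{Re}\int_{\mathbb R}p^{-r}G'(p)\,dp=0
$$

by Cauchy's theorem in the upper half-plane, using (A) at zero and $G'=O(|z|^{-2})$ at infinity. ∎

*Proof of Lemma 2.2.* With principal branches, put

$$
U(z)=\exp\big(-(-\mathrm iz)^{1/2}-(-\mathrm iz)^{-1/2}\big),\qquad u_r(\eta)=\int_{\mathbb R}(-\mathrm ip)^{-r}U(p)\,e^{-\mathrm ip\eta}\,dp .
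$$

Then $|U(p)|\le e^{-\sqrt{|p|/2}}$ and $u_{r+1}'=u_r$. Each $u_r$ is real, because $U(-p)=\overline{U(p)}$.

In the sector $|\arg(-\mathrm iz)|\le3\pi/4$ we have

$$
|U(z)|\le\exp\big(-c(|z|^{1/2}+|z|^{-1/2})\big).
$$

For $\eta\le0$, closing the contour in the upper half-plane gives $u_r(\eta)=0$.

For $\eta>0$, move the contour to the two boundary rays of the sector. On them $|e^{-\mathrm iz\eta}|=e^{-\eta|z|/\sqrt2}$. Since $\eta x+x^{-1/2}\ge\eta^{1/3}$ for $x>0$,

$$
|u_r(\eta)|\le2e^{-c\eta^{1/3}}\int_0^\infty x^{-r}e^{-c(x^{1/2}+x^{-1/2})}dx\le C(Cr^2)^{|r|}e^{-c\eta^{1/3}} .
$$

The rotated integral also shows that $u$ is real analytic on $(0,\infty)$. Since $U\ne0$, the function $u$ cannot vanish on an interval of $(0,\infty)$. ∎

## References

[1] Manuscript on Bayesian recovery of the interaction potential in the Vlasov–Fokker–Planck equation. Companion notebook: https://lucamartucci.github.io/vfp.html.

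[2] R. Nickl, G. A. Pavliotis and K. Ray. Bayesian nonparametric inference in McKean–Vlasov models. *Ann. Statist.* 53 (2025). arXiv:2404.16742.

[3] A. Castre and R. Nickl. On gradient stability in nonlinear PDE models and inference in interacting particle systems. arXiv:2601.10326.

[4] D. Belomestny, V. Pilipauskaitė and M. Podolskij. Semiparametric estimation of McKean–Vlasov SDEs. arXiv:2107.00539.

[5] R.-Y. Lai, Q. Li and G. Uhlmann. Inverse problems for the stationary transport equation in the diffusion scaling. arXiv:1808.02071.

[6] Instability estimates for kinetic inverse problems. arXiv:2612.36137.

[7] E. Runge and E. K. U. Gross. Density-functional theory for time-dependent systems. *Phys. Rev. Lett.* 52 (1984).

[8] G. Manfredi. Density functional theory for collisionless plasmas – equivalence of fluid and kinetic approaches. arXiv:1912.06549.

[9] S. Le Bouëdec. On the invertibility of the potential-density mapping for the Vlasov–Poisson system in analytic spaces. arXiv:2609.08586.

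[10] O. Penrose. Electrostatic instabilities of a uniform non-Maxwellian plasma. *Phys. Fluids* 3 (1960).

[11] T.-J. Stieltjes. Recherches sur les fractions continues. *Ann. Fac. Sci. Toulouse* 8 (1894).

[12] C. Mouhot and C. Villani. On Landau damping. *Acta Math.* 207 (2011).

[13] R. Nickl. *Bayesian Non-linear Statistical Inverse Problems*. EMS Press, 2023.

[14] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27 (1999).

[15] R. Carmona and F. Delarue. *Probabilistic Theory of Mean Field Games with Applications I*. Springer, 2018.
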